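# The Price of Adaptation in Nonparametric Transfer under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for nonparametric learning under covariate shift depend on the smoothness of the regression function, the dimension $d$ of the target, and a *transfer exponent* $\gamma$. Procedures that do not know these parameters have so far attained the rates only up to powers of $\log n$.

We show that this loss is unnecessary in any fixed ambient dimension $D$. One estimator, which needs no target data, attains the minimax rates for regression and classification up to constants. Its price is a factor $\min\{D,\log n\}$ in sample size, and no adaptive procedure using only source data pays less when $\gamma>d$. The logarithm is therefore necessary in general metric spaces. It is also necessary in fixed dimension for the faster classification rates available under a lower bound on target mass, if the two labels may be equally likely on a set of positive mass.

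## 1 Introduction

Under covariate shift, a learner receives labeled data mostly from a *source* marginal $P$, and is evaluated under a *target* marginal $Q$ with the same regression function $f$. Kpotufe and Martinet (2021) determined the minimax rates for classification in this setting. They assume that $f$ is $\alpha$-Hölder, that $Q$ has dimension $d$, and that $P$ gives a ball of radius $r$ at least about $r^\gamma$ times its target mass. The corresponding rate for squared error, from $n$ source samples, is

$$
n^{-2\alpha/(2\alpha+d+\gamma)}. \tag{1}
$$

Attaining (1) by local averaging requires a bandwidth that depends on $(\alpha,d,\gamma)$. Without shift, one can choose it by validation at no cost in the rate. Under shift, validation on the source measures the wrong loss, and there may be no target data to validate on. Adaptive procedures therefore choose a bandwidth separately at each query point, by versions of Lepski's method, and lose a power of $\log n$.

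Such a loss is unavoidable when estimating $f$ at a single point (Lepski, 1990; Brown and Low, 1996), and avoidable when the error is averaged over the design. An unknown target lies between these cases: it spreads over many points, yet may be invisible in any average over $P$. To our knowledge, it has remained open which of the two behaviors holds. We answer this question.

**Main Results.** The answer depends on the dimension $D$ of the ambient space, which plays no role in the minimax rates.

• *No Logarithm in Fixed Dimension.* A single estimator attains the minimax rates with the sample sizes divided by $\min\{D,\ln n\}$ (Theorem 1). This holds for all $\alpha\le1$, $d>0$ and $\gamma\ge0$, and for any numbers of source and target samples. In $[0,1]^D$ with $D$ fixed, the estimator is thus minimax up to constants.

• *The Dependence on Dimension Is Sharp.* Let $\gamma>d$, and suppose there is no target data. Any learner that is nearly minimax on smoother functions must lose a factor of order $\min\{D,\ln n\}$ in sample size on rougher ones (Theorem 2). There is also a fixed compact metric space on which it loses the full $\ln n$.

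• *Ties Restore the Logarithm.* Classification rates are faster when every target ball of radius $r$ has mass at least of order $r^d$. Theorem 1 covers these rates too, apart from a boundary value of the margin exponent, provided that the labels are almost nowhere equally likely. If such ties are allowed and $\gamma>d$, the price is of order $\ln n$ even in fixed dimension (Theorem 3).

**Related Work.** The closest work is Kpotufe and Martinet (2021), who introduced the model and gave a classifier that is adaptive up to logarithmic factors. Galbraith and Kpotufe (2023) obtain a similar guarantee for pruned trees. Logarithms also appear in the adaptive procedures of Cai and Wei (2021) and Reeve et al. (2021) for related models of transfer. For regression, Pathak et al. (2022) give minimax rates under an averaged measure of similarity. Wang et al. (2025) treat targets near a manifold, and Zamolodtchikov (2026) allows unbounded supports.

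For error measured under the design distribution, logarithms can be removed by pooling evidence over fixed blocks (Hall et al., 1998; Cai, 1999). We pool over every set that could carry a target, and count those sets by encoding them as trees, as is common in tree-based model selection (e.g., Blanchard et al., 2007).

Our estimator also uses a known one-sided rule: the simplest model that the data do not refute is, with high probability, no more complex than the true one (Donoho, 1988; Davies and Kovac, 2001). Hanneke et al. (2023) use this rule to select among nested VC classes for transfer. We apply it at each scale to the oscillation of $f$.

Our lower bounds combine the change of measure of Brown and Low (1996) with an overlap calculation of the kind used to hide structured signals (Arias-Castro et al., 2008; Addario-Berry et al., 2010).

**Paper Organization.** Section 2 defines the problems and Section 3 states the results. Section 4 gives the estimator and the main proofs. The Appendix verifies the non-adaptive rates for our classes.

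## 2 Preliminaries

### 2.1 Setup

**Basic Definitions.** Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most $1$, with closed balls $B(x,r)$. A set is *$r$-separated* if its distinct points are more than $r$ apart. We write $M(E,r)$ for the largest size of an $r$-separated subset of $E$.

**Definition 1.** A set $E$ has **doubling dimension** at most $D$ if, for all $r>0$ and $u\ge1$, every $r$-separated subset of $E$ with diameter at most $ur$ has at most $(2u)^D$ points.

The cube $[0,1]^D$, always taken with the sup norm, has doubling dimension at most $D$. The learner knows $\mathcal X$, and hence a bound $D\in[1,\infty]$ on its doubling dimension.

**Transfer Setting.** The learner observes $n=n_P+n_Q\ge3$ independent pairs $(X,Y)$. Of these, $n_P$ have $X\sim P$ and $n_Q$ have $X\sim Q$. Either number may be zero. In both samples, $Y\in[-1,1]$ and $\mathbb E[Y\mid X]=f(X)$.

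In regression, the loss of $\hat f$ is $\int(\hat f-f)^2\,dQ$. In classification, $Y\in\{\pm1\}$, and the loss of $\hat h$ is its excess error $\int|f|\,\mathbf 1\{\hat hf<0\}\,dQ$. The *risk* is the expected loss.

**Definition 2.** Let $\alpha\in(0,1]$, $d>0$, $\beta,\gamma\ge0$ and $A\ge1$, and let $\mathcal X_Q$ be the support of $Q$. We consider the following conditions, each required for all $r\in(0,1]$ and $t>0$.

- **(H)** Smoothness: $|f(x)-f(x')|\le A\rho(x,x')^\alpha$ for all $x,x'\in\mathcal X$.
- **(T)** Transfer exponent: $P(B(x,r))\ge r^\gamma Q(B(x,r))/A$ for all $x\in\mathcal X_Q$.
- **(S)** Support: $M(\mathcal X_Q,r)\le Ar^{-d}$, and $\mathcal X_Q$ has doubling dimension at most $A$.
- **(L)** Lower mass: $Q(B(x,r))\ge r^d/A$ for all $x\in\mathcal X_Q$.
- **(M)** Margin: $Q(0<|f|\le t)\le At^\beta$.
- **(M+)** Margin counting ties: $Q(|f|\le t)\le At^\beta$.

The second half of (S) holds automatically when $A\ge D$, so it is no restriction in fixed dimension. It lets us keep the target fixed in complexity while $D$ grows.

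We study four problems. Each assumes (H), (T) and (S), and comes with two exponents $a$ and $s$.

| Problem | Task | Further conditions | $a$ | $s$ |
|---|---|---|---|---|
| (R) | regression | none | $2\alpha$ | $2\alpha+d$ |
| (C1) | classification | (M) | $\alpha(1+\beta)$ | $(2+\beta)\alpha+d$ |
| (C2) | classification | (L), (M+), $\alpha\beta<d$ | $\alpha(1+\beta)$ | $2\alpha+d$ |
| (C3) | classification | (L), (M), $\alpha\beta\le d$ | $\alpha(1+\beta)$ | $2\alpha+d$ |

Problems (C1) and (C3) correspond to the two regimes of Kpotufe and Martinet (2021). The rate of each problem is

$$
\psi(n_P,n_Q)=\left(n_P^{s/(s+\gamma)}+n_Q\right)^{-a/s}.
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(\alpha,\beta,\gamma,d,A)$, and on a parameter $\varepsilon$ in the lower bounds. They never depend on $\mathcal X$, $D$ or the sample sizes.

### 2.2 An Example and Intuition

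**Example 1.** Let $P$ be uniform on $[0,1]^D$, and let $Q$ be uniform on an unknown $d$-dimensional Lipschitz graph. Then (T) holds with $\gamma=D-d$. The function $f$ may be rough only in a thin tube around the graph. An estimator can then ignore the roughness and still have small source error.

**Remark 1 (Where the Logarithm Comes From).** At resolution $r$, the target occupies about $m=r^{-d}$ of the $r^{-D}$ cells of the cube. Naming $m$ arbitrary cells takes order $m\log(1/r)$ bits. A union bound over all such sets therefore charges a logarithm per cell.

A $d$-dimensional set, however, also occupies few cells at every coarser resolution. It is described by a tree with $O(m)$ nodes and $O(D)$ bits per node. This is why $D$ can replace $\log n$. The argument needs $d>0$, since for a single point the tree is a path of logarithmic length.

## 3 Overview of Results

### 3.1 Oracle Rates

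We first record the benchmark. It is essentially due to Kpotufe and Martinet (2021), and the Appendix checks it for our classes.

**Proposition 1.** In each of the four problems, a learner that knows the parameters has worst-case risk $\lesssim\psi(n_P,n_Q)$. On $[0,1]^D$, with $D$ and $A$ above constants depending on $(\alpha,\beta,\gamma,d)$, every learner has worst-case risk $\gtrsim\psi(n_P,n_Q)$.

### 3.2 Upper Bound

**Theorem 1 (Adaptive Upper Bound).** Let $\Lambda=\min\{D,\ln n\}$. There is an estimator $\hat f$, depending only on $\mathcal X$ and the pooled sample, with the following property. In problems (R), (C1) and (C2), for all values of the parameters, the worst-case risk of $\hat f$, or of $\hat h=\operatorname{sign}\hat f$, is

$$
\lesssim\ \psi(n_P/\Lambda,\ n_Q/\Lambda).
$$

For fixed $D<\infty$, this matches Proposition 1 up to a constant. The estimator is not told which samples come from the target. When $n_Q=0$, the same fitted function satisfies the bound for each target, with that target's own parameters.

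### 3.3 Adaptivity Gap

For the lower bounds we take $n_Q=0$, $\alpha<1$ and $\gamma>d$, and fix any $\varepsilon>0$. We assume $D\ge D_0$, where $D_0$ depends only on $(d,\gamma)$. We also assume that $A$ and $n$ exceed constants depending on the other parameters but not on $D$.

**Theorem 2 (The Factor $\Lambda$ Is Necessary).** Consider (R) or (C1) on $[0,1]^D$. Suppose that a learner has risk at most $n^{-\varepsilon}\psi(n,0)$ on every instance of the problem in which $f$ is $A$-Lipschitz. Then its worst-case risk over all instances is

$$
\gtrsim\ \psi\big(n/\min\{D,\ln n\},\ 0\big).
$$

The same holds, with $D=\infty$, on the compact space $[0,1]^{D_0}\times\prod_{i\ge1}[0,1/i]$ with the sup metric.

The exponent $a/(s+\gamma)$ increases strictly with $\alpha$. So the hypothesis holds, for some $\varepsilon$ and all large $n$, for any learner that is minimax up to logarithms at some smoothness $\alpha'\in(\alpha,1]$.

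The last result shows that the condition on ties in (C2) cannot be dropped.

**Theorem 3 (Ties Cost a Logarithm).** Consider (C3).

(i) A learner that knows none of the parameters has worst-case risk $\lesssim\psi(n_P/\ln n,\ n_Q/\ln n)$, for all parameters and sample sizes.

(ii) Let $\beta>0$ and $\mathcal X=[0,1]^D$, under the standing assumptions for lower bounds. Suppose that a learner has risk at most $n^{-\varepsilon-\alpha/(2\alpha+d+\gamma)}$ on every instance that satisfies (T), (S) and (L) and has $A$-Lipschitz $f$. Then its worst-case risk in (C3) is $\gtrsim\psi(n/\ln n,\ 0)$.

The hypothesis of (ii) holds for any learner that is minimax up to logarithms at smoothness $1$ and margin exponent $0$.

## 4 Analysis

### 4.1 Proofs for Upper Bounds

Let $r_j=2^{-j}$. Fix a maximal $r_j$-separated set $V_j\subset\mathcal X$, and let $\pi_j(x)$ be the point of $V_j$ nearest to $x$, with ties broken in a fixed order. Put $B_j(x)=B(\pi_j(x),3r_j)$. Then $B_0(x)=\mathcal X$. Since $\rho(x,\pi_j(x))\le r_j$, we have for $j\ge1$

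$$
B(x,2r_j)\subset B_j(x)\subset B(x,4r_j)\subset B_{j-1}(x). \tag{2}
$$

Let $N_j(x)$ be the number of sample points in $B_j(x)$, and $\bar Y_j(x)$ their average label. Define the *increment*

$$
\Delta_j(x)=\bar Y_j(x)-\bar Y_{j-1}(x),
$$

with $\Delta_j(x)=0$ when $N_j(x)=0$.

**Definition 3.** Let $\mathcal S_j$ be the family of nonempty $16r_j$-separated subsets of $\mathcal X$. The **tree size** of $S\in\mathcal S_j$ is $\Gamma_j(S)=\sum_{i=0}^jM(S,r_i)$. Note that $\Gamma_j(S)\ge|S|$.

> **Algorithm 1.** For $j=1,\dots,n$, form $\hat\Delta_j$ by clipping if $D\le\ln n$, and by thresholding otherwise.
>
> *Clipping.* Let $\hat w_j$ be the smallest $w\ge0$ such that
> $$
> \sum_{x\in S}N_j(x)\big(|\Delta_j(x)|-w\big)_+^2\le32D\,\Gamma_j(S)+8\ln n\quad\text{for all }S\in\mathcal S_j. \tag{3}
> $$
> Let $\hat\Delta_j(x)$ be the projection of $\Delta_j(x)$ onto $[-\hat w_j,\hat w_j]$.
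>
> *Thresholding.* Let $\hat\Delta_j(x)=\operatorname{sign}(\Delta_j(x))\big(|\Delta_j(x)|-\sqrt{4\ln n/N_j(x)}\big)_+$.
>
> **Return** $\hat f=\bar Y_0+\sum_{j=1}^n\hat\Delta_j$, truncated to $[-1,1]$.

Thresholding is classical (Donoho, 1995), and is included only to cover large $D$. The clipping level exists because the left side of (3) is continuous and nonincreasing in $w$, and vanishes at $w=2$.

That left side depends on $S$ only through its *signature* $\{(\pi_j(x),\pi_{j-1}(x)):x\in S\}$. We first count signatures.

**Lemma 1.** The sets $S\in\mathcal S_j$ with $\Gamma_j(S)=m$ have at most $480^{Dm}$ distinct signatures.

*Proof.* Let $S_j=S$, and for $i<j$ let $S_i$ be a maximal $r_i$-separated subset of $S$. Form a tree whose nodes at depth $i$ are the points of $S_i$. The parent of $x\in S_i$ is a point of $S_{i-1}$ within distance $r_{i-1}$. The tree has one root and at most $m$ nodes, and there are at most $4^m$ rooted ordered trees of this size.

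Label each node $x\in S_i$ by $\pi_i(x)$. The root's label is the only point of $V_0$. Any other label at depth $i$ lies within $5r_i$ of its parent's label, which leaves at most $20^D$ choices.

At depth $j$, also record $\pi_{j-1}(x)$. It lies within $3r_j$ of $\pi_j(x)$, which leaves at most $6^D$ choices. The labeled tree determines the signature, and there are at most $(4\cdot120^D)^m\le480^{Dm}$ labeled trees. ∎

Let $\bar f_j(x)$ and $\theta_j(x)$ be the conditional means of $\bar Y_j(x)$ and $\Delta_j(x)$ given the sample points. Define the errors

$$
\eta_0=\bar Y_0-\bar f_0,\qquad \eta_j(x)=\hat\Delta_j(x)-\theta_j(x)\quad(j\ge1).
$$

In the rest of this subsection, $\Lambda=D$ under clipping and $\Lambda=\ln n$ under thresholding.

**Lemma 2.** Assume (H). There is a random set $G\subset\mathcal X$, with $\Pr(x\notin G)\le2/n$ for every $x$, such that for all $1\le j\le n$:

(a) $|\hat\Delta_j(x)|\le12Ar_j^\alpha$ for all $x\in G$;

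(b) $\sum_{x\in S}N_j(x)\eta_j(x)^2\le128\Lambda\,\Gamma_j(S)+32\ln n$ for all $S\in\mathcal S_j$ with $S\subset G$.

*Proof.* Condition on the sample points. By (2) and (H), $|\theta_j(x)|\le w_j:=12Ar_j^\alpha$.

Let $\xi_j=\Delta_j-\theta_j$. When $N_j(x)>0$, the variable $\xi_j(x)$ is a linear combination of the centered labels in $B_{j-1}(x)$. Its squared coefficients sum to $1/N_j(x)-1/N_{j-1}(x)$. By Hoeffding's lemma, $\sqrt{N_j(x)}\,\xi_j(x)$ is $1$-sub-Gaussian. In particular,

$$
\mathbb E\exp\big(N_j(x)\xi_j(x)^2/4\big)\le\sqrt2 .
$$

*Clipping.* For $S\in\mathcal S_j$, the balls $B_{j-1}(x)\subset B(x,8r_j)$, $x\in S$, are disjoint. The variables $\xi_j(x)$, $x\in S$, are therefore independent. If $\Gamma_j(S)=m$, Markov's inequality shows that

$$
\sum_{x\in S}N_j(x)\xi_j(x)^2\le32Dm+8\ln n \tag{4}
$$

fails with probability at most $2^{m/2}e^{-8Dm}n^{-2}$. Since $480\sqrt2\,e^{-8}<1/4$, Lemma 1 and a union bound show that (4) holds for all $j\le n$ and all $S$ with probability at least $1-1/n$. Let $G=\mathcal X$ on this event, and $G=\emptyset$ otherwise.

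We have $(|\Delta_j|-w_j)_+\le|\xi_j|$, so on this event $w_j$ satisfies (3). Hence $\hat w_j\le w_j$, which proves (a). Moreover,

$$
|\eta_j|\le(|\Delta_j|-\hat w_j)_++|\xi_j|,
$$

so (3) and (4) give (b).

*Thresholding.* Let $G$ be the set of $x$ with $N_j(x)\xi_j(x)^2\le4\ln n$ for all $j\le n$. The sub-Gaussian tail bound gives $\Pr(x\notin G)\le2/n$. On $G$ we have $|\hat\Delta_j|\le|\theta_j|$ and

$$
N_j(x)\eta_j(x)^2\le16\ln n. \tag{5}
$$

Both claims follow. ∎

Lemma 2 does not involve the target. Given a target, we use (a) at scales finer than its optimal bandwidth, and (b) at the remaining scales.

**Proof of Theorem 1.** Losses are at most $4$, so we may assume that $n$ exceeds any constant depending on the parameters.

*Step 1: the target's scale.* Let $\nu_j=n_Pr_j^\gamma+n_Q$. This is nonincreasing in $j$ and at most $n$. Choose $k$ with

$$
r_k\le\psi(n_P/\Lambda,n_Q/\Lambda)^{1/a}<2r_k .
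$$

By the definition of $\psi$, and because $1\le\Lambda\le\ln n$,

$$
r_k^s\,\nu_k\asymp\Lambda,\qquad k\asymp\ln n. \tag{6}
$$

In particular $1\le k\le n$. We must bound the risk by a constant times $r_k^a$. Since $a\le s$, we have $1/n\lesssim r_k^a$.

If $N_k(x)>0$, then $\bar f_0+\sum_{j=1}^k\theta_j(x)=\bar f_k(x)$, which is within $4Ar_k^\alpha$ of $f(x)$. If also $x\in G$, Lemma 2(a) gives

$$
|\hat f(x)-f(x)|\le b+\sum_{j=0}^k|\eta_j(x)|,\qquad b:=\Big(4A+\frac{12A}{2^\alpha-1}\Big)r_k^\alpha. \tag{7}
$$

*Step 2: from separated sets to target mass.* For $1\le j\le k$, let $Z_j$ be a maximal $r_j$-separated subset of $\mathcal X_Q$. Partition $\mathcal X_Q$ into cells, one for each $z\in Z_j$, with the cell of $z$ contained in $B(z,r_j)$. Put $q_z=Q(B(z,r_j))>0$.

By (T), the expected number of sample points in $B(z,r_j)$ is at least $\nu_jq_z/A$. Call the cell *filled* if the actual number is at least $\nu_jq_z/(2A)$. By Chernoff's bound, this fails with probability at most $\exp(-\nu_jq_z/(8A))$. By (2), every $x$ in a filled cell has $N_j(x)\ge\nu_jq_z/(2A)$.

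Let $G'$ consist of the points of $G\cap\mathcal X_Q$ whose cells are filled at all levels $1,\dots,k$. Then (7) holds on $G'$. Using $|Z_j|\le Ar_j^{-d}$ and $qe^{-cq}\le1/c$, we get

$$
\mathbb E\,Q(\mathcal X\setminus G')\lesssim\frac1n+\sum_{j=1}^k\frac{r_j^{-d}}{\nu_j}\lesssim\frac{r_k^{-d}}{\nu_k}. \tag{8}
$$

By (S), each $z\in Z_j$ has at most $72^A$ points of $Z_j$ within distance $18r_j$, counting itself. We can thus color the level-$j$ cells with at most $72^A$ colors, so that centers of the same color are more than $18r_j$ apart.

Suppose $S$ consists of one point $x_z\in G'$ from each of some cells of one color. Then $S\in\mathcal S_j$, and Lemma 2(b) gives

$$
\sum_zq_z\,\eta_j(x_z)^2\lesssim\frac{\Lambda\,\Gamma_j(S)+\ln n}{\nu_j}. \tag{9}
$$

*Step 3: problems (R) and (C1).* In each cell that meets $G'$, choose $x_z\in G'$ to maximize $|\eta_j|$, which takes finitely many values. By (S) and $d>0$,

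$$
\Gamma_j(S)\le A\sum_{i\le j}r_i^{-d}\lesssim r_j^{-d}.
$$

Summing (9) over the colors yields

$$
\int_{G'}\eta_j^2\,dQ\lesssim\frac{\Lambda r_j^{-d}+\ln n}{\nu_k}.
$$

By Minkowski's inequality, the integral of $(\sum_{j=1}^k|\eta_j|)^2$ over $G'$ is $\lesssim(\Lambda r_k^{-d}+k^2\ln n)/\nu_k$. By (6), $k^2\ln n\lesssim r_k^{-d}$. Together with (7), (8) and $\mathbb E\eta_0^2\le1/n$, this gives

$$
\mathbb E\int\big(|\hat f-f|-b\big)_+^2\,dQ\lesssim\frac{\Lambda r_k^{-d}}{\nu_k}\asymp r_k^{s-d}. \tag{10}
$$

In (R) we have $s-d=2\alpha$, and the claim follows.

In (C1), points with $|f|\le2b$ contribute $\lesssim b^{1+\beta}$ by (M). A misclassified point has $|\hat f-f|\ge|f|$. If it also has $|f|>2b$, then

$$
|f|\le\frac2b\big(|\hat f-f|-b\big)_+^2 .
$$

By (10), the risk is $\lesssim b^{1+\beta}+r_k^{(2+\beta)\alpha}/b\asymp r_k^a$.

*Step 4: problem (C2).* Now $q_z\ge r_j^d/A$. Also $\nu_jr_j^d\ge\nu_kr_k^d\gtrsim r_k^{-2\alpha}$, which is at least a positive power of $n$. So (8) improves to $\mathbb E\,Q(\mathcal X\setminus G')\lesssim1/n$. Points with $|f|\le2b$ again contribute $\lesssim b^{1+\beta}$.

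For $t\in\{2b,4b,8b,\dots\}$, let $E_t=\{x\in\mathcal X_Q:t<|f(x)|\le2t\}$. By (7), a misclassified $x\in E_t\cap G'$ has, for some $0\le j\le k$,

$$
|\eta_j(x)|>u_j:=\frac{t}{4(k-j+1)^2}.
$$

For $j=0$, this has probability at most $1/(nu_0^2)$.

For $j\ge1$, we first bound the packing numbers of $E_t$. Balls of radius $r_i/2$ around $r_i$-separated points of $E_t$ are disjoint, and $|f|\le2t+Ar_i^\alpha$ on them. Hence (L) and (M+) give

$$
M(E_t,r_i)\lesssim m_i:=(t+r_i^\alpha)^\beta r_i^{-d}.
$$

This is the only place where ties matter. For $i\le j$ we have $m_i\le2^{-(j-i)(d-\alpha\beta)}m_j$. So, with $p=1+\beta$, every $S\in\mathcal S_j$ contained in $E_t$ satisfies

$$
\Gamma_j(S)\lesssim\sum_{i\le j}\min\{|S|,m_i\}\le|S|^{1-1/p}\sum_{i\le j}m_i^{1/p}\lesssim|S|^{1-1/p}m_j^{1/p}.
$$

Fix a color. Form $S$ by taking a point of $\{x\in E_t\cap G':|\eta_j(x)|>u_j\}$ from each cell of that color that contains one. Let $q$ be the sum of $q_z$ over these cells, so that $|S|\le Aqr_j^{-d}$. Then (9) gives

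$$
\nu_ju_j^2\,q\lesssim\Lambda r_j^{-d}\,q^{1-1/p}(t+r_j^\alpha)^{\beta/p}+\ln n .
$$

Considering whichever term on the right is larger, we obtain

$$
q\lesssim(t+r_j^\alpha)^\beta\left(\frac{\Lambda}{\nu_jr_j^du_j^2}\right)^p+\frac{\ln n}{\nu_ju_j^2}.
$$

Here $t+r_j^\alpha\lesssim2^{(k-j)\alpha}t$, and $\Lambda/(\nu_jr_j^d)\lesssim2^{-(k-j)d}b^2$ by (6). Since $pd>\alpha\beta$, the first terms are summable over $j$. The expected mass of misclassified points in $E_t\cap G'$ is therefore

$$
\lesssim t^\beta(b/t)^{2p}+\frac{k^6}{\nu_kt^2}.
$$

Multiply by $2t$ and sum over $t$. Since $2p>1+\beta$, the total is

$$
\lesssim b^{1+\beta}+\frac{k^6}{\nu_kb}\lesssim r_k^a+k^6r_k^{\alpha+d}\lesssim r_k^a,
$$

where the last step uses $\alpha\beta<d$. ∎

**Proof of Theorem 3(i).** Use thresholding whatever the value of $D$. Steps 1 and 2 apply with $\Lambda=\ln n$, and $\mathbb E\,Q(\mathcal X\setminus G')\lesssim1/n$ as in Step 4.

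On $G'$, (5), (6) and (L) give $|\eta_j|\lesssim2^{-(k-j)d/2}b$ for $1\le j\le k$. With probability at least $1-2/n$, also $|\eta_0|\le\sqrt{2\ln n/n}\lesssim b$. By (7), every misclassified point of $G'$ then has $|f|\lesssim b$. Condition (M) bounds the risk by a constant times $b^{1+\beta}+1/n\lesssim r_k^a$. ∎

### 4.2 Proofs for Lower Bounds

We hide a random $d$-dimensional tree inside the support of $P$, and make $f$ rough only on its leaves. One construction gives both Theorem 2 (*Case I*) and Theorem 3(ii) (*Case II*).

**Construction.** Let $\Lambda=\min\{D,\ln n\}$ in Case I and $\Lambda=\ln n$ in Case II. For a small constant $c_0$ chosen below, let $k$ be the least integer such that $r=4^{-k}$ satisfies $nr^{s+\gamma}\le c_0\Lambda$. Put

$$
t=r^\alpha,\qquad H=\big\lfloor\min\{D/2,\ (\gamma-d)k\}\big\rfloor,\qquad g=2(\gamma-d)-H/k .
$$

Then $g\ge\gamma-d$, and $t\le1/2$ for large $n$.

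*The tree.* We use points $\sum_{i\ge1}4^{-i}\omega_i$ with digits $\omega_i\in\{0,1\}^D$. Digit $i$ consists of $\ell_i$ *address bits*, then $h_i$ *key bits*, then zeros. Here

$$
\ell_i=\lfloor2di\rfloor-\lfloor2d(i-1)\rfloor,\qquad h_i=\ell_i+\lfloor gi\rfloor-\lfloor g(i-1)\rfloor+H\,\mathbf 1\{i=k\}\quad(i\le k),
$$

and $h_i=0$ for $i>k$. These bits fit into $D$ coordinates if $D_0\ge4(d+\gamma)+6$.

Only digit $k$ uses coordinates beyond the first $D_0$. It uses at most $H$ of them, and $4^{-k}\le1/H$ for large $n$. The construction thus also fits in the infinite-dimensional space of Theorem 2.

Let $K$ be the set of these points. A *cell of depth $i$* is a subset of $K$ obtained by fixing the first $i$ digits. It has diameter at most $4^{-i}/3$, and is at distance at least $\frac23\,4^{-i}$ from every other cell of depth $i$.

*The marginals.* Let $P_0$ make all address and key bits independent and uniform. We have $h_1+\dots+h_i\le2\gamma i$ for all $i$, and $h_1+\dots+h_k\ge2\gamma k-2$. So cells of depth $i$ have $P_0$-mass at least $4^{-i(d+\gamma)}$, and cells of depth $k$ have $P_0$-mass at most $8r^{d+\gamma}$.

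A *key assignment* $T$ specifies, for each $i\le k$, the key of digit $i$ as a function of the addresses of digits $1,\dots,i$. Let $Q_T$ draw the address bits uniformly and take the keys from $T$. The *leaves* of $T$ are the $m=2^{\lfloor2dk\rfloor}$ cells of depth $k$ that have positive $Q_T$-mass. With $x_0=(1,0,0,\dots)$, set

$$
P=\mu P_0+(1-\mu)\delta_{x_0},\qquad Q=\mu Q_T+(1-\mu)\delta_{x_0}.
$$

*The labels.* Labels are $\pm1$. The *null* regression function $f_0$ equals $\tau$ on $K$. For an *alternative*, draw all keys of $T$ independently and uniformly, and *mark* each leaf independently with probability $\zeta$. Let $f=-t$ on marked leaves, $f=0$ on unmarked leaves, and $f=\tau$ on the rest of $K$. All these functions equal $1$ at $x_0$. The parameters are as follows, with $\beta=0$ for (R).

| | $\mu$ | $\tau$ | $\zeta$ |
|---|---|---|---|
| Case I | $t^\beta/2$ | $t$ | $1$ |
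| Case II | $1/2$ | $t/\ln n$ | $t^\beta$ |

Call an alternative *valid* if at most $1+4\zeta m$ leaves are marked. In Case I, every alternative is valid.

**Claim 1.** For $A$ large enough, every valid alternative is an instance of the problem considered. For every $T$, the null instance $(P,Q,f_0)$ is covered by the hypothesis on the learner.

*Proof.* Let $x$ be in the support of $Q_T$, and let $4^{-i}\le u<4^{1-i}$ with $u\le1$. Then $B(x,u)\cap K$ contains the depth-$i$ cell of $x$, and is contained in its cell of depth $\max\{i-2,0\}$. Hence

$$
Q_T(B(x,u))\asymp u^d,\qquad P_0(B(x,u))\gtrsim u^{d+\gamma}.
$$

The point $x_0$ has the same mass, at least $1/2$, under $P$ and $Q$. These facts give (T), and they give (L) when $\mu=1/2$. Comparing the $Q_T$-masses of disjoint balls gives both parts of (S).

On $K\cup\{x_0\}$, the separation of cells shows that $f$ is $\alpha$-Hölder and $f_0$ is Lipschitz, both with constant $3$. Extend them to $\mathcal X$ with the same constants by McShane's formula, and truncate to $[-1,1]$.

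In Case I, both $|f|$ and $|f_0|$ equal $t$ on $Q$-mass $t^\beta/2$ and equal $1$ on the rest, so (M) holds. In Case II, a valid alternative has $|f|\in\{0,t,1\}$ on $\mathcal X_Q$. It satisfies $Q(|f|=t)\lesssim r^d+t^\beta\lesssim t^\beta$, because $\alpha\beta\le d$. No margin condition is required of the null in Case II. ∎

Let $p_0$ be the $P$-mass of a cell of depth $k$, and put $\lambda=8np_0t^2$. In both cases,

$$
\lambda\le32nr^{s+\gamma}\le32c_0\Lambda .
$$

Whatever $c_0$ is, $k/\ln n$ tends to $1/((s+\gamma)\ln4)$, uniformly in $D$. We can therefore fix $c_0$ so small that, for large $n$,

$$
e^\lambda\le n^{\varepsilon/2};\qquad\lambda\le H/2\ \text{ in Case I};\qquad\lambda\le\ln n\ \text{ and }\ \zeta^2e^\lambda\le1\ \text{ in Case II}. \tag{11}
$$

For a cell $v$ of depth $k$, let $\mathbb E_v$ denote expectation under a random alternative conditioned on $v$ being a marked leaf. Let $\mathbb E_0$ denote expectation under the null. Since $n_Q=0$, the null law of the data does not depend on $T$. Let $L_v$ be the likelihood ratio of the data under $\mathbb E_v$ with respect to $\mathbb E_0$.

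The next claim shows that all the other leaves together add only a constant to the evidence at $v$.

**Claim 2.** For $D_0$ and $n$ large enough, $\mathbb E_0L_v^2\le e^{\lambda+1}$.

*Proof.* Let $f,f'$ be independent alternatives, each conditioned as above. A direct calculation for $\pm1$ labels gives

$$
\mathbb E_0L_v^2=\mathbb E\left(1+\int_K\frac{(f-\tau)(f'-\tau)}{1-\tau^2}\,dP\right)^n\le\mathbb E\exp\left(2n\int_K(f-\tau)(f'-\tau)\,dP\right).
$$

Only leaves common to the two key assignments contribute to the exponent. A common leaf contributes at most $\lambda$ if it is marked in both, and at most $\lambda\tau/t$ otherwise.

First consider two unconditioned alternatives. Fix the addresses of the first $i$ digits, and suppose that the two assignments give the same keys along them. Let $W$ be the total contribution of the leaves below this node, and put $y_i=\ln\mathbb Ee^W$. By (11),

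$$
e^{y_k}\le e^{H/2}\ \text{ in Case I},\qquad e^{y_k}\le\zeta^2e^\lambda+e^{\lambda/\ln n}\le4\ \text{ in Case II}.
$$

A node of depth $i-1$ has $2^{\ell_i}$ address extensions. The keys of each extension agree independently with probability $2^{-h_i}$. Hence

$$
y_{i-1}=2^{\ell_i}\ln\big(1+2^{-h_i}(e^{y_i}-1)\big)\le2^{\ell_i-h_i}(e^{y_i}-1). \tag{12}
$$

In particular, $y_{k-1}\le2^{-H}\max\{e^{H/2},4\}$. This tends to zero as $H$ grows. For large $D_0$ and $n$, it is at most

$$
y_*:=\frac{1-2^{-(\gamma-d)}}{2e}.
$$

We show by downward induction on $i$ that $y_i+\dots+y_{k-1}\le1$. This holds for $i=k-1$. Suppose it holds for $i+1$, and let $i\le i'\le k-1$. Iterate (12), using $e^y-1\le ye^y$ and

$$
\sum_{j=i'+1}^{k-1}(h_j-\ell_j)\ge(\gamma-d)(k-1-i')-1 .
$$

This gives $y_{i'}\le2e\cdot2^{-(\gamma-d)(k-1-i')}\,y_*$. These bounds sum to at most $1$, which completes the induction.

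Conditioning on $v$ fixes only the keys along its path and its own mark. The leaf $v$ contributes at most $\lambda$. The $2^{\ell_i}-1$ branches that leave the path at depth $i$ contribute a factor of at most $e^{y_{i-1}}$, independently across $i$. Thus

$$
\mathbb E_0L_v^2\le\exp\Big(\lambda+\sum_{i<k}y_i\Big)\le e^{\lambda+1}.\qquad∎
$$

**Proof of Theorems 2 and 3(ii).** Let $\hat h$ be the learner's classifier, or the sign of its regression estimate. Put $\kappa=2$ for regression and $\kappa=1$ for classification. A wrong sign at $x$ costs at least $|f(x)|^\kappa$.

For a cell $v$ of depth $k$, let $\phi_v=P_0(\hat h=-1\mid v)$. There are no key bits below depth $k$, so $Q_T(\cdot\mid v)=P_0(\cdot\mid v)$ whenever $v$ is a leaf of $T$. A uniformly chosen leaf of a random $T$ is uniform over all cells of depth $k$. We write $\operatorname{avg}_v$ for the average over these cells.

The null risk, averaged over $T$, is at least $\mu\tau^\kappa\operatorname{avg}_v\mathbb E_0\phi_v$. In Case I, $\mu\tau^\kappa\gtrsim\psi(n,0)$. In Case II, $\mu\tau\gtrsim n^{-\alpha/(2\alpha+d+\gamma)}/\ln n$. In both cases, Claim 1 and the hypothesis on the learner give

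$$
\operatorname{avg}_v\mathbb E_0\phi_v\lesssim n^{-\varepsilon}\ln n .
$$

By Cauchy–Schwarz, Claim 2 and (11), for large $n$,

$$
\operatorname{avg}_v\mathbb E_v\phi_v=\operatorname{avg}_v\mathbb E_0[L_v\phi_v]\le\big(e^{\lambda+1}\operatorname{avg}_v\mathbb E_0\phi_v\big)^{1/2}\le\tfrac14 .
$$

Under an alternative, the loss is at least $(\mu t^\kappa/m)\sum_{v\text{ marked}}(1-\phi_v)$. The expected number of marked leaves is $\zeta m$, and each cell of depth $k$ is equally likely to be one. By Markov's inequality, the alternative is valid with probability at least $3/4$ under $\mathbb E_v$. Therefore

$$
\mathbb E\big[\text{loss}\cdot\mathbf 1\{\text{valid}\}\big]\ge\mu t^\kappa\zeta\,\operatorname{avg}_v\mathbb E_v\big[(1-\phi_v)\mathbf 1\{\text{valid}\}\big]\ge\tfrac12\mu t^\kappa\zeta .
$$

Some valid alternative has at least this risk. In both cases, $\mu t^\kappa\zeta=r^a/2\asymp\psi(n/\Lambda,0)$. ∎

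## Conclusion

The logarithmic loss in adaptive transfer can be removed in fixed dimension, because the sets that can carry a low-dimensional target are few enough to test all at once. Without target data and for $\gamma>d$, the price of adaptation is of order $\min\{D,\log n\}$ in problems (R) and (C1), and of order $\log n$ in (C3) with $\beta>0$.

We have not determined the best dependence on $D$ when $\gamma\le d$ or in problem (C2), nor the price at $\alpha\beta=d$ without ties. We have also not addressed the efficient computation of the clipping levels.

## Appendix: Proof of Proposition 1

**Upper bound.** Choose $k$ and $b$ as in Step 1 of the proof of Theorem 1, with $\Lambda=1$. Output $\bar Y_k(x)$, or $0$ if $N_k(x)=0$. On a filled cell of level $k$, we have $|\bar Y_k-f|\le b+|\xi|$, where $\xi$ is conditionally sub-Gaussian with variance proxy $2A/(\nu_kq_z)$.

Sum over the at most $Ar_k^{-d}$ cells, and bound the mass of unfilled cells as in (8). This gives (10) with $\Lambda=1$, which settles (R) and (C1) as before.

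In (C2) and (C3), the variance proxy is $\lesssim b^2$, and unfilled cells have expected mass $\lesssim1/n$. A point of a filled cell with $|f|>t\ge2b$ is misclassified with probability at most $2e^{-ct^2/b^2}$, for a constant $c>0$. As in Audibert and Tsybakov (2007), condition (M) then bounds the risk by a constant times

$$
\frac1n+b^{1+\beta}+\sum_{t\in\{2b,4b,\dots\}}t^{1+\beta}e^{-ct^2/b^2}\lesssim r_k^a .
$$

**Lower bound.** Use the marginals of Section 4.2, but with $h_i=\lfloor2\gamma i\rfloor-\lfloor2\gamma(i-1)\rfloor$ for all $i$, and with all keys under $Q_T$ equal to zero. Take $r=4^{-k}\asymp\psi(n_P,n_Q)^{1/a}$ and $t=cr^\alpha$, for a small constant $c$. Let $\mu=t^\beta/2$ in (C1) and $\mu=1/2$ otherwise.

In (R) and (C1), let $f=t$ on $K$, except that each leaf independently receives a random value $\pm t$.

In (C2) and (C3), fix a cell $U$ of depth at most $k$ with $Q_T(U)\asymp t^\beta$. One exists because $\alpha\beta\le d$. Let $f=\min\{1,t+\rho(x,U)^\alpha\}$ on $K$, except that the leaves inside $U$ receive independent random values $\pm t$. Then $|f|\ge t$ on $K$, and for $t\le u<1$,

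$$
Q(|f|\le u)\lesssim t^\beta+u^{d/\alpha}\lesssim u^\beta .
$$

So (M+) holds. In all cases set $f(x_0)=1$. The remaining conditions follow as in Claim 1.

Flipping the sign of one leaf changes the law of the data by Kullback–Leibler divergence

$$
\lesssim\mu t^2r^d(n_Pr^\gamma+n_Q)\lesssim c^2 .
$$

For small $c$, Pinsker's inequality shows that any learner predicts the wrong sign at a point of a randomized leaf with probability at least $1/4$. The average risk is thus at least $t^\kappa/4$ times the $Q$-mass of the randomized leaves. In each of the four problems, this is of order $r^a\asymp\psi(n_P,n_Q)$. ∎
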